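# A direct proof of the characterization of strong orthogonal arrays of strength three

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Tang [*Ann. Statist.* **42** (2014) 1347–1360] showed that, for $m\ge3$ factors, the existence of a strong orthogonal array $\mathrm{SOA}(n,m,s^3,3)$ is equivalent to that of a semi-embeddable orthogonal array $\mathrm{OA}(n,m,s,3)$. Their proof passes through an auxiliary generalized orthogonal array with $3m$ columns. This note proves both implications at once from the definitions, with no auxiliary array and no lemma. The same argument describes and counts all strong orthogonal arrays of strength three that collapse to a given orthogonal array.

## 1. Introduction

A computer experiment calls for inputs that are spread evenly over the design region. When there are many factors, this can usually be achieved only in low-dimensional projections. Latin hypercubes [McKay, Beckman and Conover (1979)] stratify each single factor, and those based on orthogonal arrays [Tang (1993)] also stratify small groups of factors. The strong orthogonal arrays of He and Tang (2013), modelled on nets [Niederreiter (1992)], use finer grids in the lower-dimensional projections.

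The existence question for strength three was reduced to one about ordinary orthogonal arrays by He and Tang (2014), who introduced semi-embeddability for this purpose. As they point out, a linear counterpart appears in Bierbrauer, Edel and Schmid (2002). Their proof relies on the equivalence between strong and generalized orthogonal arrays [He and Tang (2013)], which extends work on nets by Lawrence (1996) and Mullen and Schmid (1996). Later papers have developed constructions and variants [He, Cheng and Tang (2018), Zhou and Tang (2019), Shi and Tang (2020)], but we are not aware of another proof of the characterization.

This note gives a simpler one. To refine a column from $s$ levels to $s^3$ levels is to cut the runs at each level twice. The first cut is admissible exactly when it embeds a child array. After that, any second cut into equal pieces will do.

Section 2 collects the definitions. Section 3 states the theorem and a counting formula, and compares the proof with the original one. Section 4 works out an example with 27 runs, and Section 5 contains closing remarks. The proofs are in the Appendix.

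## 2. Notation and background

Throughout, $s\ge2$ and $m\ge3$, the latter being implicit in speaking of strength three. A run means a row index, so equal rows count as different runs. We write $[x]$ for the integer part of $x$ and apply it entrywise to columns and matrices.

An orthogonal array $\mathrm{OA}(n,m,s,t)$ is an $n\times m$ matrix over $\{0,\dots,s-1\}$ in which any $t$ columns show all level combinations equally often. Two columns are *orthogonal* if they show all pairs of levels equally often.

A strong orthogonal array $\mathrm{SOA}(n,m,s^t,t)$ is an $n\times m$ matrix $D=(d_1,\dots,d_m)$ over $\{0,\dots,s^t-1\}$ with the following property. For distinct $i_1,\dots,i_g$ and positive integers $u_1,\dots,u_g$ with sum $t$, the collapsed columns $[d_{i_1}/s^{t-u_1}],\dots,[d_{i_g}/s^{t-u_g}]$ show all $s^t$ level combinations equally often.

For $t=3$, put $\lambda=n/s^3$. The possible sums are $1+1+1$, $2+1$ and $3$, so the definition reads:

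(i) $A=(a_1,\dots,a_m)=[D/s^2]$ is an $\mathrm{OA}(n,m,s,3)$;

(ii) for $i\ne j$, the pair $([d_i/s],a_j)$ shows each of its $s^2\times s$ level combinations $\lambda$ times;

(iii) each $d_i$ shows each of its $s^3$ levels $\lambda$ times.

We say that $D$ *collapses to* $A$.

## 3. Characterizing strong orthogonal arrays by two cuts

Let $A=(a_1,\dots,a_m)$ be an $\mathrm{OA}(n,m,s,t)$, and let $R_{ix}$ be the set of runs at which $a_i=x$. Keeping these runs and deleting column $i$ leaves an $\mathrm{OA}(n/s,m-1,s,t-1)$. It is denoted by $A_{ix}$ and called a *child* of $A$.

**Definition 1** [He and Tang (2014)]. An orthogonal array with $s$ levels is *embeddable* if some $s$-level column can be appended without lowering its strength. It is *semi-embeddable* if each of its children is embeddable.

We call such an appended column an *extension*. For $t=3$, the children have strength two, so an extension of a child is an $s$-level column orthogonal to each of its columns.

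**Theorem 1.** *Let $s\ge2$ and $m\ge3$. Given an $\mathrm{OA}(n,m,s,3)$, say $A$, some $\mathrm{SOA}(n,m,s^3,3)$ collapses to $A$ if and only if $A$ is semi-embeddable. In particular, there is an $\mathrm{SOA}(n,m,s^3,3)$ precisely when there is a semi-embeddable $\mathrm{OA}(n,m,s,3)$.*

The last sentence is Theorem 1 of He and Tang (2014), and the statement for a given $A$ is implicit in their argument. That argument has four steps.

1. Their Lemma 1, taken from He and Tang (2013), exchanges $D$ for a generalized orthogonal array of $3m$ digit columns $(a_i,b_i,c_i)$, subject to three families of strength-three conditions.
2. Extensions of the children are read off from the columns $b_i$.
3. For the converse, step 2 is reversed to assemble columns $b_i$.
4. The columns $c_i$ are taken to be the cyclic shift $(a_2,\dots,a_m,a_1)$. The result must satisfy the three families of conditions, after which Lemma 1 converts it back.

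The proof in the Appendix keeps He and Tang's observation that the middle digit corresponds to an extension, but obtains it by reading condition (ii) on $R_{ix}$. This one equivalence does the work of steps 2 and 3. Step 1 is not needed. Step 4 is replaced by the fact that $s\lambda$ runs can be divided into $s$ sets of $\lambda$ runs, so no columns $c_i$ have to be found or checked.

Dividing a level set arbitrarily into equal parts is the device by which Tang (1993) turns orthogonal arrays into Latin hypercubes. That the last digit is no obstacle is also known in the theory of nets, where it is supplied by borrowing the first digit of another coordinate, as in step 4; see Bierbrauer, Edel and Schmid (2002).

Because the proof makes no special choices, it accounts for every strong orthogonal array that collapses to $A$.

**Proposition 1.** *Let $A$ be an $\mathrm{OA}(\lambda s^3,m,s,3)$ with $s\ge2$ and $m\ge3$, and let $e_{ix}$ be the number of extensions of $A_{ix}$. The number of matrices that are $\mathrm{SOA}(\lambda s^3,m,s^3,3)$'s and collapse to $A$ is*

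$$
\left\{\frac{(s\lambda)!}{(\lambda!)^s}\right\}^{ms^2}\ \prod_{i=1}^m\prod_{x=0}^{s-1}e_{ix}. \tag{1}
$$

The cyclic shift in step 4 produces $\prod_{i,x}e_{ix}$ of these matrices, one for each choice of extensions.

## 4. Construction of $\mathrm{SOA}(27,4,27,3)$

An array with these parameters is known to exist [He and Tang (2014), Proposition 2]. We use it to illustrate the two cuts. Let the rows of $A$ be the 27 solutions of $a_1+a_2+a_3+a_4=0$, with arithmetic modulo 3. This is an $\mathrm{OA}(27,4,3,3)$. It is not embeddable, as there is no $\mathrm{OA}(27,5,3,3)$ [Hedayat, Sloane and Stufken (1999)].

The child $A_{ix}$ consists of the nine triples $(p,q,r)$ with $p+q+r=-x$. The first cut must divide it into blocks of three runs, in each of which $p$, $q$ and $r$ take every level once. All permutations of the integers modulo 3 are affine, so $q=\pm p+c$ on such a block. The minus sign makes $r$ constant, while the plus sign gives $r=p-x-c$, as required. The admissible blocks are therefore the three sets on which $p-q$ is constant. They can be labelled in six ways, so $e_{ix}=6$.

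The second cut simply orders the three runs of each block. Table 1 shows one choice for the first column.

**Table 1.** *The runs $a_1a_2a_3a_4$ arranged in blocks, with $y=a_2-a_3$. Read row by row, they receive the levels $d_1=0,1,\dots,26$.*

| | $y=0$ | $y=1$ | $y=2$ |
|---|---|---|---|
| $x=0$ | 0000, 0111, 0222 | 0021, 0102, 0210 | 0012, 0120, 0201 |
| $x=1$ | 1002, 1110, 1221 | 1020, 1101, 1212 | 1011, 1122, 1200 |
| $x=2$ | 2001, 2112, 2220 | 2022, 2100, 2211 | 2010, 2121, 2202 |

By symmetry, the same table gives $d_2,d_3,d_4$ when applied to the successive rotations of a run. For instance, 0102 rotates to 1020, 0201 and 2010, and so becomes $(4,12,8,24)$. By (1), exactly $6^{36}\cdot6^{12}=6^{48}$ strong orthogonal arrays of strength three collapse to this $A$.

## 5. Discussion

Only the first cut imposes a condition on $A$, and the second can be made coarser or finer. Omitting it gives the $s^2$-level arrays that Zhou and Tang (2019) call strong orthogonal arrays of strength three minus. Cutting each block into single runs gives a Latin hypercube.

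The proof depends on each condition for strength three refining at most one column beyond $s$ levels, with the last cut constrained only by size. At strength four, the sum $2+2$ ties two refined columns together, and $3+1$ constrains a further cut.

Semi-embeddability is then no longer sufficient. The full $2^4$ factorial is a semi-embeddable $\mathrm{OA}(16,4,2,4)$, because each child is extended by the sum of its columns modulo 2. Suppose that $D$ were an $\mathrm{SOA}(16,4,16,4)$. On the four runs with $[d_1/4]=0$, the columns $[d_1/2]$, $[d_2/8]$, $[d_3/8]$, $[d_4/8]$ would be pairwise orthogonal, by the conditions for $3+1$ and $2+1+1$. Coded by $\pm1$ and joined by the column of ones, they would be five nonzero orthogonal vectors in $\mathbb R^4$, which is impossible. This nonexistence is a case of a standard bound for nets [Niederreiter (1992), Chapter 4].

## Appendix

**Proof of Theorem 1.** By (i), the second assertion follows from the first. With $A$ given, conditions (ii) and (iii) involve one $d_i$ at a time, so fix $i$. Choosing a column $d_i$ with $[d_i/s^2]=a_i$ is the same as making two cuts for each level $x$. First cut $R_{ix}$ into *blocks* labelled $y=0,\dots,s-1$. Then cut each block into *cells* labelled $z=0,\dots,s-1$, whose runs receive the level $xs^2+ys+z$. At this stage the pieces may have any sizes.

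The blocks are the level sets of $[d_i/s]$. Hence (ii) says that each $a_j$ with $j\ne i$ takes every level $\lambda$ times in every block. Since $|R_{ix}|=\lambda s^2$, this says exactly that, on each $R_{ix}$, the label $y$ is orthogonal to every column of $A_{ix}$. So first cuts satisfying (ii) exist if and only if every $A_{ix}$ is embeddable.

When (ii) holds, every block has $s\lambda$ runs. Cutting each block in any way into $s$ cells of $\lambda$ runs then gives (iii). $\square$

**Proof of Proposition 1.** In the preceding proof, matrices that collapse to $A$ correspond one-to-one to choices of cuts. Condition (ii) allows $e_{ix}$ first cuts of $R_{ix}$. Condition (iii) then allows $(s\lambda)!/(\lambda!)^s$ second cuts of each of the $ms^2$ blocks. Multiplying these numbers gives (1). $\square$
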